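\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Qo}{Q^{(1)}}
\newcommand{\Po}{P^{(1)}}
\newcommand{\Ro}{R^{(1)}}
\newcommand{\Do}{D^{(1)}_{\to}}
\newcommand{\Ko}{K^{(1)}_{\to}}

\title{Complementarity bounds on quantum capacities via total correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirche and Leditzky showed that the complement of a finite-dimensional quantum channel limits both the gap between its private and quantum capacities and the gain from regularization. We give a short, self-contained proof of their theorem. The gain from correlating the inputs is a difference of two total correlations, and both of their bounds on it, previously obtained by separate arguments, can be read off from this one expression. With one further lemma, the same expression proves their conjecture: in finite dimensions, the quantum capacity exceeds the coherent information by at most the private capacity of the complement. We also include a brief proof of their bounds on one-way distillable entanglement and key.
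\end{abstract}

\section{Overview and main results}

The quantum capacity $Q(\cN)$ and the private capacity $P(\cN)$ of a channel $\cN$ are the regularizations of its coherent information $\Qo(\cN)$ and its private information $\Po(\cN)$. These four numbers can differ, and the regularized ones are rarely known. One would therefore like to know which features of a channel keep them close together.

A natural place to look is the complementary channel $\cN^c$, which describes what the environment receives. All four numbers agree if $\cN$ is degradable~\cite{DS,Smith}, and Watanabe~\cite{Wat} showed that $P(\cN^c)=0$ is already enough. Cross, Li and Smith~\cite{CLS} obtained $Q=\Qo$ from a different condition, namely that the entanglement-assisted private information $P_E(\cN^c)$ vanishes. Approximate versions of such conditions were studied in~\cite{SSWR,HRS}. Building on these works, Hirche and Leditzky~\cite[Corollary 2.4 and Theorem 2.8]{HL} proved that every finite-dimensional channel satisfies
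\begin{alignat}{2}
\Qo(\cN)&\le \Po(\cN)&&\le \Qo(\cN)+\Qo(\cN^c),\label{eq:a}\\
Q(\cN)&\le P(\cN)&&\le Q(\cN)+Q(\cN^c),\label{eq:b}\\
\Qo(\cN)&\le Q(\cN)&&\le \Qo(\cN)+M(\cN^c),\label{eq:c}\\
\Po(\cN)&\le P(\cN)&&\le \Po(\cN)+Q(\cN^c)+M(\cN^c).\label{eq:d}
\end{alignat}
Here $M=\min\{R,P_E\}$, and $R$ is a regularized difference of relative entropies defined below. A recent application to nondegradable channels appears in~\cite{Hirche}.

Our first aim is a simpler proof of this theorem, given in Section~\ref{sec:bounds}. The substantial inequality is \eqref{eq:c}. It has so far been obtained by two separate arguments: a telescoping expansion for $P_E$, and an adaptation of Watanabe's induction for $R$. We use one observation for both. The coherent information of an input to $n$ channel uses exceeds the sum of the coherent informations of its marginals by exactly
\[
T(E_1:\dots:E_n)-T(B_1:\dots:B_n),
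\]
where $T$ is the total correlation. Since $T$ is a relative entropy, $R$ bounds this excess. Since $T$ depends on each single system through a mutual information, so does $P_E$. The proof uses no entropy inequality and no partial order. The earlier arguments were already short and ours shares ingredients with them, so the saving is modest. Section~\ref{sec:comparison} says what is removed and what is retained.

This viewpoint also gives a stronger result. The total correlation is asymptotically the Holevo information of an ensemble of permuted inputs, and the same ensemble works for the receiver and the environment. In Section~\ref{sec:private} we deduce that, in finite dimensions,
\begin{align}
Q(\cN)&\le \Qo(\cN)+P(\cN^c),\label{eq:e}\\
P(\cN)&\le \Qo(\cN)+Q(\cN^c)+P(\cN^c)\le \Po(\cN)+2P(\cN^c).\label{eq:f}
\end{align}
This proves~\cite[Conjecture 2.9]{HL}, of which we know no earlier proof. Channels constructed by Singh and Strelchuk~\cite{SS} show that the coefficient of $P(\cN^c)$ in \eqref{eq:e} is optimal (Section~\ref{sec:examples}). The proof of \eqref{eq:a}--\eqref{eq:d} does not depend on this part.

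Section~\ref{sec:states} treats the corresponding bounds of~\cite{HL} for bipartite states, and Section~\ref{sec:outlook} lists two open questions.

\section{Total correlation and channel capacities}

\subsection{Definitions and notation}

All systems are finite-dimensional and logarithms are to base two. We write $H$ for the von Neumann entropy, $I$ for the mutual information and $D$ for the relative entropy. The \emph{total correlation} of a state $\omega$ on $Z^n=Z_1\dots Z_n$ is
\begin{equation}
T(Z_1:\dots:Z_n)=\sum_{i}H(Z_i)-H(Z^n)=D(\omega\,\|\,\omega_{Z_1}\otimes\dots\otimes\omega_{Z_n}),\label{eq:T}
\end{equation}
abbreviated $T(Z^n)$.

A channel $\cN\colon A\to B$ and its complement $\cN^c\colon A\to E$ are the two marginals of an isometry $A\to BE$. In particular, $\cN$ is a complement of $\cN^c$. Put
\[
f(\rho)=H(\cN(\rho))-H(\cN^c(\rho)),
\]
and let $f_n$ be the same function for $\cN^{\otimes n}$. By the Schmidt decomposition, $f$ vanishes on pure states. The quantities in the theorem are
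\begin{align*}
\Qo(\cN)&=\max_\rho f(\rho),\\
\Po(\cN)&=\sup_{\rho_{UA}}\{I(U:B)-I(U:E)\},\\
P_E(\cN)&=\sup_{\rho_{WA}}\{I(W:B)-I(W:E)\},\\
\Ro(\cN)&=\sup_{\rho,\sigma}\{D(\cN(\rho)\|\cN(\sigma))-D(\cN^c(\rho)\|\cN^c(\sigma))\}.
\end{align*}
Here $U$ is the classical label of an input ensemble, while $W$ is any quantum system and $\rho_{WA}$ may be mixed. In $\Ro$ we omit pairs that give $\infty-\infty$; our proofs only use pairs for which both terms are finite. Note that $\Qo(\cN^c)=-\min_\rho f(\rho)$.

For $F\in\{Q,P,R\}$ let
\begin{equation}
F(\cN)=\lim_{n\to\infty}\tfrac1nF^{(1)}(\cN^{\otimes n})=\sup_n\tfrac1nF^{(1)}(\cN^{\otimes n}).\label{eq:reg}
\end{equation}
The limit equals the supremum because product inputs make $F^{(1)}$ superadditive. It may be infinite for $R$. The coding theorems~\cite{Dev,CWY} identify $Q$ and $P$ with the operational capacities, but we use only these formulas.

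\subsection{Capacity bounds}\label{sec:bounds}

\begin{theorem}[\cite{HL}]\label{thm:main}
Every finite-dimensional channel $\cN$ satisfies \eqref{eq:a}--\eqref{eq:d}.
\end{theorem}

\begin{proof}
For an ensemble $\{p_u,\rho_u\}$ with average $\rho$, expanding the mutual informations gives
\begin{equation}
I(U:B)-I(U:E)=f(\rho)-\sum_up_uf(\rho_u).\label{eq:ens}
\end{equation}
This is at most $\max f-\min f$, and it equals $f(\rho)$ for a decomposition of $\rho$ into pure states. Hence \eqref{eq:a} holds, and \eqref{eq:b} is its regularization.

For an input $\rho$ on $A^n$ with marginals $\rho_i$, the definition of $T$ gives
\begin{equation}
f_n(\rho)=\sum_i f(\rho_i)+\Gamma\le n\Qo(\cN)+\Gamma,\qquad \Gamma:=T(E^n)-T(B^n).\label{eq:gain}
\end{equation}
By \eqref{eq:T}, $\Gamma$ is the expression maximized in $\Ro((\cN^c)^{\otimes n})$, evaluated at $\rho$ and $\sigma=\rho_1\otimes\dots\otimes\rho_n$. Thus $\Gamma\le nR(\cN^c)$. Next, switch the $n$ channels from $\cN$ to $\cN^c$ one at a time. If $W$ denotes the other $n-1$ outputs when the $i$th channel is switched, then $T$ changes by
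\[
[H(E_i)-H(WE_i)]-[H(B_i)-H(WB_i)]=I(W:E_i)-I(W:B_i)\le P_E(\cN^c),
\]
since both terms come from the same state on $WA_i$. Thus also $\Gamma\le nP_E(\cN^c)$. Maximizing \eqref{eq:gain} over $\rho$ and dividing by $n$ proves the upper bound in \eqref{eq:c}.

Inserting that bound into \eqref{eq:b} and using $\Qo\le\Po$ gives the upper bound in \eqref{eq:d}. The remaining lower bounds are the case $n=1$ of \eqref{eq:reg}.
\end{proof}

The formulation by approximate partial orders in~\cite{HRS} and~\cite[Theorem 2.3]{HL} follows at once. Its hypotheses say that $\Qo(\cN^c)$, $Q(\cN^c)$ or $P_E(\cN^c)$ is at most $\epsilon$.

\subsection{A bound by the private capacity of the complement}\label{sec:private}

To compare $\Gamma$ with a private information we need an ensemble. Fix a state $\rho$ on $A^n$, and arrange the systems of $\rho^{\otimes m}$ in $n$ rows and $m$ columns, with one copy of $\rho$ in each column. For $u=(\pi_1,\dots,\pi_n)\in (S_m)^n$, let $V_u$ be the unitary that permutes the systems in row $i$ by $\pi_i$, for every $i$. The \emph{shuffled ensemble} consists of the states $V_u\rho^{\otimes m}V_u^\dagger$ with a uniformly distributed label $U$.

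\begin{lemma}\label{lem:shuffle}
Let $d=\dim A$. If a channel $\cM\colon A\to Z$ is applied to each system of the shuffled ensemble, then
\[
m\,T(Z^n)-nd^2\log(m+1)\le I(U:Z^{nm})\le m\,T(Z^n),
\]
where $T(Z^n)$ is evaluated on $\cM^{\otimes n}(\rho)$.
\end{lemma}

\begin{proof}
Permuting the inputs of $\cM^{\otimes nm}$ only permutes its outputs, so $H(Z^{nm}|U)=mH(Z^n)$. Row $i$ is in the state $\rho_i^{\otimes m}$ for every $u$, and hence also in the average input $\bar\rho$. Let $\tau\ge0$ be the total correlation between the $n$ rows of $\cM^{\otimes nm}(\bar\rho)$, with each row counted as one system. Then
\[
I(U:Z^{nm})=\Big(m\sum_iH(Z_i)-\tau\Big)-mH(Z^n)=m\,T(Z^n)-\tau .
\]
It remains to show that $\tau\le nd^2\log(m+1)$.

Give each input $A$ a partner $A'$ of the same dimension, and purify $\bar\rho$ by
\[
|\psi\rangle=\sum_x\sqrt{\bar\rho}\,|x\rangle\otimes|x\rangle,
\]
where $x$ runs over the standard product basis. Each $V_u$ permutes this basis and commutes with the group average $\bar\rho$, so $V_u\otimes V_u$ fixes $|\psi\rangle$. The marginal of $\psi$ on each doubled row $(AA')^m$ is therefore supported on the symmetric subspace, whose dimension is $\binom{m+d^2-1}{m}\le(m+1)^{d^2}$. As $\psi$ is pure, the total correlation between the doubled rows is the sum of their entropies, which is at most $nd^2\log(m+1)$. Discarding the partners and applying $\cM$ acts on each row separately. By \eqref{eq:T} and the monotonicity of relative entropy under channels~\cite{Lind}, this cannot increase the total correlation.
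\end{proof}

\begin{theorem}\label{thm:conj}
Let $\cN$ be a finite-dimensional channel with input dimension $d$. For all $n,m\ge1$,
\begin{equation}
\frac1n\Qo(\cN^{\otimes n})\le\Qo(\cN)+\frac1{nm}\Po\big((\cN^c)^{\otimes nm}\big)+\frac{d^2\log(m+1)}{m}.\label{eq:finite}
\end{equation}
In particular, \eqref{eq:e} and \eqref{eq:f} hold.
\end{theorem}

\begin{proof}
Let $\rho$ maximize $f_n$. Apply the lower bound of Lemma~\ref{lem:shuffle} to $\cN^c$ and the upper bound to $\cN$. This gives
\[
\Po\big((\cN^c)^{\otimes nm}\big)\ge I(U:E^{nm})-I(U:B^{nm})\ge m\Gamma-nd^2\log(m+1),
\]
and \eqref{eq:finite} follows from \eqref{eq:gain}. Letting $m\to\infty$ and then $n\to\infty$ proves \eqref{eq:e}. For \eqref{eq:f}, insert \eqref{eq:e} into \eqref{eq:b}, and use $\Qo(\cN)\le\Po(\cN)$ and $Q(\cN^c)\le P(\cN^c)$.
\end{proof}

Writing $I(U:B)=\sum_up_uD(\cN(\rho_u)\|\cN(\rho))$, and likewise for $E$, shows that $\Po\le\Ro$ and hence $P\le R$. Theorem~\ref{thm:conj} thus strengthens Theorem~\ref{thm:main}: one may replace $M$ by $\min\{P,P_E\}$.

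\subsection{Comparison to earlier proofs}\label{sec:comparison}

The proof of \eqref{eq:a} in~\cite[Appendix A.1]{HL} introduces a second classical register and uses the chain rule for mutual information. Identity \eqref{eq:ens} avoids both, but this shortcut is not ours. The identity underlies~\cite[Proposition 3]{Wat}, and~\cite[Appendix C]{HL} remarks that it yields the bound.

The simplification concerns \eqref{eq:c}. For $P_E$, the proof in~\cite[Appendix A.2]{HL} expands $H(B^n)-H(E^n)$ into $n$ differences and extracts a one-letter coherent information from each. For $R$, that paper refers to an adaptation of~\cite{Wat}. Watanabe splits a block in two, compares the input with the product of its two marginals by relative entropy, and uses induction; in a quantitative version, each split contributes an error term. Equation \eqref{eq:gain} is the $n$-party form of his identity. It extracts all one-letter terms at once, removes the induction, and leaves a single remainder that serves for $R$, $P_E$ and $P$ alike. For $P_E$ we retain the idea of exchanging one output at a time, which comes from~\cite{LS,SSWR,CLS}.

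The tools in Lemma~\ref{lem:shuffle} also have precedents. Shor~\cite{Shor} encoded messages in random permutations for entanglement-assisted communication, as did Wang and Hayashi~\cite{WH}. The closest statement we know is in~\cite{Perm}, which treats permutation encoding of a bipartite state and bounds the correlations left after permuting one side. The purification in the symmetric subspace is standard~\cite[Section 9.1.1]{BCHW}. Our addition is to shuffle every row and to use the resulting ensemble for private communication to the environment.

Finally, Baghali Khanian, Leung and Smith~\cite{KLS} recently proved that the maximum of $f_n/n$ over permutation-invariant inputs tends to $\Qo(\cN)$. Their theorem gives a second route to \eqref{eq:e}: apply \eqref{eq:ens} to the ensemble of all permutations of an optimal input for $\cN^{\otimes n}$. The proof above does not use their result.

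\subsection{Examples}\label{sec:examples}

The correction $P(\cN^c)$ can be strictly smaller than $M(\cN^c)$. Let $\cN$ be the erasure channel in dimension $d\ge2$ with erasure probability $p>1/2$. Then $I(W:E)-I(W:B)=(2p-1)I(W:A)$, and the corresponding difference of relative entropies is $(2p-1)D(\rho\|\sigma)$. Hence $P_E(\cN^c)=2(2p-1)\log d$ and $R(\cN^c)=\infty$. The complement is a degradable erasure channel, so by~\cite{Smith} we have $P(\cN^c)=\Qo(\cN^c)=(2p-1)\log d=\frac12M(\cN^c)$.

The coefficient of $P(\cN^c)$ in \eqref{eq:e} cannot be lowered. For an integer $s\ge16$, let $\cN_s$ be the direct sum of the $s$th tensor power of a rocket channel and an erasure channel with erasure probability $1/4$, both with dimension parameter $2^{s^2}$. Singh and Strelchuk~\cite[Lemma B.1, with $n=s$, $\alpha=2$, $p=1/4$]{SS} show that
\[
\Po(\cN_s)\le\frac{s^2}{2},\qquad P(\cN_s^c)\le\frac{s^2}{4},\qquad Q(\cN_s)\ge\frac{s}{s+1}\cdot\frac{3s^2}{4}.
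\]
It follows that
\[
Q(\cN_s)-\Qo(\cN_s)\ge\frac{s-2}{s+1}\cdot\frac{s^2}{4}.
\]
Together with \eqref{eq:e}, this shows that the ratio of this gap to $P(\cN_s^c)$ tends to one as $s\to\infty$.

\section{Bounds for quantum states}\label{sec:states}

For completeness we prove the bounds for states as well. The argument condenses that of~\cite[Section 3]{HL}.

Let $\rho=\rho_{AB}$ be purified by $E$, and let $\rho^c=\rho_{AE}$. For the outcome $X$ of a POVM on $A$, put $\Delta(X)=H(B|X)-H(E|X)$. The one-way distillable entanglement $D_\to$ and key $K_\to$, with $E$ held by the eavesdropper, are the regularizations of~\cite{DW}
\[
\Do(\rho)=\sup_X\Delta(X),\qquad \Ko(\rho)=\sup_{X\to Y}\{I(X:B|Y)-I(X:E|Y)\},
\]
where $Y$ is obtained from $X$ by a classical channel. The first formula is usually written as the coherent information $H(B|X)-H(A'B|X)$ after an instrument $A\to A'X$ with one Kraus operator per outcome. This equals $\Delta(X)$ because $A'BE$ is pure given the outcome.

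\begin{theorem}[\cite{HL}]
Every finite-dimensional bipartite state $\rho$ satisfies
\begin{alignat}{2}
\Do(\rho)&\le\Ko(\rho)&&\le\Do(\rho)+\Do(\rho^c),\label{eq:sa}\\
D_\to(\rho)&\le K_\to(\rho)&&\le D_\to(\rho)+D_\to(\rho^c),\label{eq:sb}\\
\Do(\rho)&\le D_\to(\rho)&&\le\Do(\rho)+K_\to(\rho^c),\label{eq:sc}\\
\Ko(\rho)&\le K_\to(\rho)&&\le\Ko(\rho)+D_\to(\rho^c)+K_\to(\rho^c).\label{eq:sd}
\end{alignat}
\end{theorem}

\begin{proof}
The variable $Y$ is itself the outcome of a POVM on $A$, and conditioning $B$ or $E$ on $XY$ is the same as conditioning on $X$. Therefore
\begin{equation}
I(X:B|Y)-I(X:E|Y)=\Delta(Y)-\Delta(X).\label{eq:state}
\end{equation}
Passing to $\rho^c$ changes the sign of $\Delta$, so this is at most $\Do(\rho)+\Do(\rho^c)$. Given any POVM with outcome $Y$, let $X$ be the outcome of a rank-one refinement. Then $BE$ is pure given $X$, so $\Delta(X)=0$ and \eqref{eq:state} equals $\Delta(Y)$. This proves \eqref{eq:sa}, and \eqref{eq:sb} is its regularization.

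Now apply \eqref{eq:state} to $(\rho^c)^{\otimes n}$ with $Y$ constant, and optimize over $X$. This gives
\[
\Do(\rho^{\otimes n})-n[H(B)-H(E)]\le\Ko\big((\rho^c)^{\otimes n}\big).
\]
The trivial POVM shows that $H(B)-H(E)\le\Do(\rho)$, which proves the upper bound in \eqref{eq:sc}. Inserting it into \eqref{eq:sb} and using $\Do\le\Ko$ gives the upper bound in \eqref{eq:sd}. Product strategies give the two remaining lower bounds.
\end{proof}

With Theorem~\ref{thm:conj}, the bounds for channels and for states correspond term by term under $Q\leftrightarrow D_\to$ and $P\leftrightarrow K_\to$.

\section{Outlook and open problems}\label{sec:outlook}

Both $P(\cN^c)$ and $P_E(\cN^c)$ bound the gain $Q(\cN)-\Qo(\cN)$. The definitions give $\Po\le P_E$, but we do not know whether $P\le P_E$ always holds. If it does, then \eqref{eq:e} contains all of \eqref{eq:c}.

The error term in Lemma~\ref{lem:shuffle} depends on the input dimension, so our proof of \eqref{eq:e} does not cover infinite-dimensional inputs. Shuffling preserves the total input energy, which makes an energy-constrained version a natural next question.

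\end{document}
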